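# Exchanging probability error for output error in policy refinement of non-degenerate Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\epsilon,\delta$-approximate simulation relation between general Markov decision processes allows control strategies to be refined with output error $\epsilon$ and probability error $1-(1-\delta)^{N+1}$. The latter tends to one with the horizon $N$. We show that it can be exchanged for an additional output error that does not depend on $N$. It suffices that either of the two models has transition densities that are bounded below and uniformly integrable, that its output distribution fills a compact connected range, and that $\delta$ is below an explicit threshold. If the relation holds initially and covers all states of the other model, the probability error is zero, for every history-dependent strategy and every Borel property of infinite traces. No continuity of the dynamics is required. For concrete models with such densities, the conditions on the output range are necessary for the additional error to vanish with $\delta$. If moreover the densities are bounded and the output distribution is $d$-dimensional, the least additional error has order exactly $\delta^{1/d}$.

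## 1. Introduction

Controllers for stochastic systems with continuous states are often designed on a simple abstract model and then carried over to the concrete one. Guarantees should survive this step, also when the controller is meant to run indefinitely, as in the heating of a building.

Haesaert, Soudjani and Abate [1] introduced $\epsilon,\delta$-approximate simulation relations between general Markov decision processes (gMDPs) for this purpose. Their main result [1, Theorem 3] refines any abstract strategy with output error $\epsilon$ and probability error $1-(1-\delta)^{N+1}$. It gives little information once $N$ is much larger than $1/\delta$. No better bound holds for all models, as an example of Bian and Abate shows [2, Theorem 5].

In this work we keep the relation of [1], and use noise in the models to stop the error from accumulating.

- Suppose that either model is non-degenerate and can be cut into a chain of cells whose outputs vary by at most $\rho$ between neighbours. For $\delta$ below an explicit threshold, we refine every strategy with output error $\epsilon+\rho$. Probability is lost only through an initial mismatch, or at states that the relation does not cover (Theorem 1).
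- Among non-degenerate concrete models, we characterise those for which the additional output error vanishes with $\delta$. For bounded densities and regular output distributions we find its exact order. This order depends on the dimension of the output, and not on that of the state (Theorem 2).
- We treat Gaussian models with bounded continuous outputs and a possibly discontinuous drift. The drift is either bounded (Corollary 4), or dissipative with a restriction on the size of the relation (Theorem 5).

Long horizons have been approached in several ways. Robust dynamic programming [3] covers unbounded co-safe properties, but is charged $\delta$ at each step until the property is settled. For linear models, [4] trades $\epsilon$ against $\delta$ by designing the one-step coupling. Proposition 3 shows that no choice of one-step relation can give our result. Incremental stability yields moment bounds that are uniform in time [5, 6], and abstractions with uncertain transitions can converge for a given specification [7].

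Two results outside control are closest in method. Johndrow and Mattingly [8] couple a Doeblin chain with a perturbed chain so that they disagree at a small fraction of times, whereas we need closeness at all times and under feedback. Jylhä and Rajala [9] show that compact connected support characterises when a small change of a single measure can be undone by moving every point a short distance. Theorem 2 is a counterpart for controlled processes on an infinite horizon.

Section 2 sets up the problem, Section 3 gives the main results, and Section 4 treats Gaussian models. Further connections and all proofs are in the Appendix.

## 2. Refinement over unbounded horizons: problem setup

### 2.1 Preliminaries and notations

State and input spaces are Polish, and the output space $(\mathbb Y,\mathbf d)$ is a complete separable metric space. For a signed measure $\sigma$ and a weight $\omega\ge1$, put $\|\sigma\|_\omega=\int\omega\,d|\sigma|$. We write $\|\sigma\|$ when $\omega\equiv1$.

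For a set $A$ of output traces, $A_\epsilon$ consists of the traces within distance $\epsilon$ of a member of $A$, in the supremum over time. The set $A_{-\epsilon}$ consists of the traces whose closed $\epsilon$-ball lies in $A$.

### 2.2 Models, strategies and relations

A gMDP $\mathbf M=(\mathbb X,\pi,\mathbb T,\mathbb U,h,\mathbb Y)$ has an initial law $\pi$, a Borel transition kernel $\mathbb T(\cdot|x,u)$ and a Borel output map $h$. For a randomised input $v\in\mathcal P(\mathbb U)$ we write $\mathbb T(\cdot|x,v)=\int\mathbb T(\cdot|x,u)\,v(du)$.

A control strategy chooses such inputs from the states seen so far, using internal memory and randomisation [1, Definition 4]. We take strategies to be defined for all $t\ge0$.

**Definition 1** ([1]). We write $\mathbf M_1\preceq_\epsilon^\delta\mathbf M_2$ if there are a Borel relation $\mathcal R\subseteq\mathbb X_1\times\mathbb X_2$, a Borel interface $\mathcal U(u_1,x_1,x_2)\in\mathcal P(\mathbb U_2)$ and a Borel kernel $\mathbb W$ such that:

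1. $\mathbf d(h_1(x_1),h_2(x_2))\le\epsilon$ on $\mathcal R$;
2. for $(x_1,x_2)\in\mathcal R$ and all $u_1$, the measure $\mathbb W(\cdot|u_1,x_1,x_2)$ couples $\mathbb T_1(\cdot|x_1,u_1)$ with $\mathbb T_2(\cdot|x_2,\mathcal U(u_1,x_1,x_2))$, and gives $\mathcal R$ mass at least $1-\delta$;
3. some coupling $\mathbb W_\pi$ of $\pi_1$ and $\pi_2$ gives $\mathcal R$ mass at least $1-\delta$.

We call related states *partners*.

### 2.3 Problem statement

Let $\mathbb P_i$ be the law of the output trace of $\mathbf M_i$ under a strategy $\mathbf C_i$. Given $\mathbf C_1$, we seek $\mathbf C_2$ such that
$$\mathbb P_1(A_{-\epsilon'})-\gamma\ \le\ \mathbb P_2(A)\ \le\ \mathbb P_1(A_{\epsilon'})+\gamma \tag{1}$$
for all Borel sets $A$ of traces up to time $N$. The theorem of [1] gives $\epsilon'=\epsilon$ and $\gamma=1-(1-\delta)^{N+1}$.

**Definition 2.** Refinement is *lossless at precision $\epsilon'$* if for every $\mathbf C_1$ some $\mathbf C_2$ satisfies (1) with $N=\infty$ and $\gamma=0$.

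We ask when Definition 1 implies lossless refinement, and how large $\epsilon'-\epsilon$ must be.

## 3. Controller refinement without probability loss

### 3.1 Motivation and chains

**Example 1.** Let $\mathbf M_2$ emit independent uniform samples from $[0,1]$, and let $\mathbf M_1$ replace each sample by $0$ with probability $\delta\in(0,1)$. Then $\mathbf M_1\preceq_0^\delta\mathbf M_2$, and the laws of the infinite traces are mutually singular. Yet the coupling $y_1=\max\{0,(y_2-\delta)/(1-\delta)\}$ keeps the traces within $\delta$ for ever. It replaces a rare large error by a frequent small one.

This recipe does not carry over directly to controlled dynamics. A small displacement of the state can change the next transition kernel completely, as well as every later input. We show that it can be repaired under the following conditions.

**Definition 3** (Non-degeneracy). A gMDP is *non-degenerate* if there are a probability measure $\lambda$ on $\mathbb X$ and $a>0$ such that:

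1. $\mathbb T(\cdot|x,u)\ge a\lambda$ for all $x,u$;
2. for each $\kappa>0$ there are $b(\kappa)<\infty$ and a Borel stochastic kernel $\hat{\mathbb T}\le b(\kappa)\lambda$ with $\|\mathbb T(\cdot|x,u)-\hat{\mathbb T}(\cdot|x,u)\|\le\kappa$ for all $x,u$.

The second condition is uniform integrability of the densities with respect to $\lambda$. If $\mathbb T\le b\lambda$, it holds with $b(\kappa)=b$.

**Definition 4** (Chain). A *chain of mass $m>0$ and mesh $\rho$* is a Borel partition $G_1,\dots,G_k$ of $\mathbb X$ such that $\lambda(G_i)\ge m$ for all $i$, and $\mathbf d(h(x),h(x'))\le\rho$ whenever $x\in G_i$, $x'\in G_j$ and $|i-j|\le1$.

### 3.2 Controller refinement via relabelling

Choose one of $\mathbf M_1,\mathbf M_2$ as the *reference model*. Put $\delta_0=1-\mathbb W_\pi(\mathcal R)$. Let $\delta_1$ be the supremum, over related pairs and inputs, of the $\mathbb W$-probability that the other model moves to a state with no partner. Always $\delta_0,\delta_1\le\delta$.

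The relation is *total* if $\delta_0=0$ and every state of the other model has a partner. In that case $\delta_1=0$.

**Theorem 1.** *Let $\mathbf M_1\preceq_\epsilon^\delta\mathbf M_2$. Suppose that the reference model is non-degenerate and has a chain of mass $m$ and mesh $\rho$, and that*
$$\delta\le\frac{a^3m}{96\,b},\qquad b=b(a^2m/8). \tag{2}$$
*Then for every $\mathbf C_1$ there are a strategy $\mathbf C_2$ and a coupling of the two output traces such that, for all $N$,*
$$\mathbb P\Big(\max_{t\le N}\mathbf d(y_1(t),y_2(t))\le\epsilon+\rho\Big)\ \ge\ (1-\delta_0)(1-\delta_1)^N .$$
*Hence (1) holds with $\epsilon'=\epsilon+\rho$ and $\gamma=1-(1-\delta_0)(1-\delta_1)^N$. If the relation is total, refinement is lossless at precision $\epsilon+\rho$.*

This $\gamma$ never exceeds that of [1]. Nothing beyond Definition 1 is assumed of the other model. In particular, non-degeneracy and the chain can be checked on a finite abstraction alone.

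We describe $\mathbf C_2$ when $\mathbf M_2$ is the reference. Run $\mathbf M_1$ under $\mathbf C_1$ together with a virtual concrete state $z_t$, which is reset to a partner whenever the relation fails. Give $z_t$ a label $J_t$, equal to the index of its cell or of a neighbouring cell. The label is chosen *after seeing the next transition*.

We arrange that the labels have exactly the law of the cells visited by the real state. For a history $\mathbf j$, let $\mu_{\mathbf j}$ be the law of $z_t$ given that the earlier labels are $\mathbf j$. Let $\nu_{\mathbf j}$ be the law of $x_2(t)$ given that its earlier cells are $\mathbf j$. The look-ahead allows these two laws to be kept close for every history, however unlikely.

**Algorithm 1** (One step of $\mathbf C_2$, with stored cell history $\mathbf j$).

1. Observe $x_2(t)$.
2. Draw $z$ from a maximal coupling of $\nu_{\mathbf j}$ and $\mu_{\mathbf j}$, given $x_2(t)$.
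3. Draw the input from the law of the virtual input, given $z_t=z$ and the labels $\mathbf j$.
4. Append the cell of $x_2(t)$ to $\mathbf j$.

### 3.3 Examples and properties

From here on $\mathbf M_2$ is the reference. For $0<\delta<1$, let $\mathcal E(\delta)$ be the infimum of those $s$ for which every total relation $\mathbf M_1\preceq_\epsilon^\delta\mathbf M_2$, with any $\mathbf M_1$ and $\epsilon$, gives lossless refinement at precision $\epsilon+s$. Let $\mathbb Y_2$ be the closure of $h_2(\mathbb X_2)$, and put
$$Q(x,s)=\{x':\mathbf d(h_2(x),h_2(x'))\le s\},\qquad \beta(s)=\inf_x\lambda(Q(x,s)).$$

**Theorem 2** (Optimal exchange). *Let $\mathbf M_2$ be non-degenerate.*

*(a) If $\mathbb Y_2$ is connected, $0<m\le\beta(s)$ and (2) holds, then $\mathcal E(\delta)\le16s$.*

*(b) If $\sup_{x,u}\mathbb T_2(Q(x_*,s)|x,u)<\delta$ for some $x_*$, then $\mathcal E(\delta)\ge s$. In fact there are a total relation $\mathbf M_1\preceq_0^\delta\mathbf M_2$ and a Borel set $A$ with $\mathbb P_1(A_{-s})=1$ and $\mathbb P_2(A)=0$ for all strategies.*

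*(c) $\mathcal E(\delta)\to0$ as $\delta\to0$ if and only if $\mathbb Y_2$ is compact, connected, and equal to the support of the image measure $h_{2*}\lambda$.*

*(d) If $\mathbb T_2\le b\lambda$, $\mathbb Y_2$ is connected and $\beta(s)=\Theta(s^d)$ as $s\to0$ for some $d>0$, then $\mathcal E(\delta)=\Theta(\delta^{1/d})$.*

Thus, in case (d), the worst-case probability error drops from one to zero within a constant factor of precision.

The lower bounds use the *jump model* at $x_*$. This is a copy $\mathbf M_1$ of $\mathbf M_2$ in which each new state is independently replaced by $x_*$ with probability $\delta$. Equality of states is a total relation with $\mathbf M_1\preceq_0^\delta\mathbf M_2$. The jump model also shows that the lower bound on the kernel alone is not enough.

**Example 2.** Let $\lambda$ be uniform on $[0,1]$, with $y=x$ and $x(0)=1$. From $x\ne0$ the next state has law $\lambda$. From $0$ it stays at $0$ with probability $1/2$, and otherwise has law $\lambda$. The jump model at $0$ has $y(1)=\dots=y(N)=0$ with probability at least $\delta2^{1-N}$. The concrete model stays within $s$ of this with probability $s^N$. Hence $\mathcal E(\delta)\ge1/2$ for every $\delta$.

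Theorem 1 cannot be obtained by finding a better relation and applying [1]. To see this, let $g$ be piecewise linear through $(0,-0.5)$, $(0.45,-0.4)$, $(0.55,0.4)$ and $(1,0.5)$.

**Proposition 3.** *Let $\mathbf M_2$ be the uncontrolled model on $[0,1]$ with output $y=x$ and transition density $1+g(x)\operatorname{sgn}(x'-\frac12)$. Its abstraction on a uniform grid of $n$ cells has lossless refinement at precision $O(1/n)$. However, no countable-state model satisfies $\mathbf M_1\preceq_{\epsilon}^0\mathbf M_2$ with $\epsilon\le1/40$.*

## 4. Case studies

Consider a concrete model on $\mathbb R^n$ with Borel drift $f$ and independent, identically distributed Gaussian noise of non-singular covariance:
$$x(t+1)=f(x(t),u(t))+e(t),\qquad y(t)=h_2(x(t)). \tag{3}$$
Write $\operatorname{sat}$ for the projection onto $[-1,1]^d$. After scaling, saturating the output is harmless for properties whose labels are constant outside a bounded region.

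### 4.1 Bounded drift

**Corollary 4.** *If $f$ is bounded and $h_2(x)=\operatorname{sat}(Hx)$, with $H\in\mathbb R^{d\times n}$ of rank $d$, then $\mathcal E(\delta)=\delta^{1/d+o(1)}$.*

For a scalar output, such as a room temperature, the additional error is therefore nearly linear in $\delta$ for each fixed state dimension.

### 4.2 Dissipative drift

Stable linear models generally violate the first condition of Definition 3, and this matters.

**Example 3.** Take $x(t+1)=x(t)/2+e(t)$ and $y=\operatorname{sat}(x)$. By recurrence, for some $N$ the probability that $y(1),\dots,y(N)\ge0$ is less than $\delta/2$. For large $x_*$, the jump model has $y(1)=\dots=y(N)=1$ with probability more than $\delta/2$. Hence $\mathcal E(\delta)\ge1$ for every $\delta$.

Limiting how far the relation extends removes this obstruction.

**Theorem 5.** *In (3), let $|f(x,u)|\le L|x|+K$ for some norm and some $L<1$. Let $\pi_2$ have bounded support, and let $h_2$ be continuous with relatively compact range. For every $s>0$ there is $\bar\delta>0$ with the following property. If $\mathbf M_1\preceq_\epsilon^\delta\mathbf M_2$ by a total relation contained in $\mathbb X_1\times\{|x|\le R\}$, and $\delta e^{2R}\le\bar\delta$, then refinement is lossless at precision $\epsilon+s$.*

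This includes stable linear dynamics with bounded inputs. Truncating such a model at a large radius $R$ contributes only $e^{-\Omega(R^2)}$ to $\delta$, so the condition is compatible with truncation.

## 5. Conclusions

For non-degenerate models whose outputs fill a compact connected range, a total approximate simulation relation with small $\delta$ transfers all infinite-horizon properties without loss of probability. The price is one additional output error, whose order is optimal under the conditions of Theorem 2(d).

The threshold (2) is polynomial in $a$ and $1/b$, but $a$ can be very small when the noise is weak. The refined strategy uses conditional laws on a growing history, and we do not claim that it can be computed efficiently. Singular Gaussian noise, as in the second case study of [1], is not covered.

## Appendix A. Connections to literature and measurability

Several ingredients are known. Resetting a state into the relation is the recovery rule of the first case study in [1]. Passing mass through neighbouring cells of a net is the method of [9]. Comparing conditional laws along every observation history is the viewpoint of filter stability [10]. The proof of Theorem 5 uses the weighted norm of [11] and a ratio estimate of the kind used in [12]. The step that is new, to our knowledge, is the relabelling in Lemma 6.

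We use three standard facts.

- The projection of a Borel relation is analytic, and partners can be selected on it in a universally measurable way [13, Proposition 7.49]. For Borel $A$, the sets $A_{\pm\epsilon}$ are universally measurable.
- A sequence of universally measurable kernels defines a unique path measure [13, Proposition 7.45].
- Suppose $(x_t,v_t)$ is adapted to some filtration, $x_0\sim\pi$, and $x_{t+1}$ has conditional law $\mathbb T(\cdot|x_t,v_t)$. Then a control strategy realises its law. The strategy stores the history and draws $v_t$ from its conditional law given $(x_{0:t},v_{0:t-1})$.

## Appendix B. Proofs of theorems and corollaries

### B.1 The tracking lemma

Fix the kernel $\mathbb T$ of a gMDP, a Borel partition $G_1,\dots,G_k$ of its state space $\mathbb X$, a Borel weight $\omega\ge1$, and $\eta\ge0$. Write $[x]$ for the index of the cell containing $x$, and put
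$$D(x,z)=(\omega(x)+\omega(z))\,\mathbf 1_{x\ne z}.$$

A *leader* is a process $(\zeta_t,z_t,v_t)$ adapted to a filtration $(\mathcal F_t)$ such that, given $\mathcal F_t$,
$$\zeta_{t+1}\sim\mathbb T(\cdot|z_t,v_t),\qquad \mathbb E[D(\zeta_{t+1},z_{t+1})\mid\mathcal F_t]\le\eta .$$
Here $\zeta_t$ and $z_t$ are the states before and after a possible reset, and $\zeta_0=z_0$.

A *follower* is a Markov decision process with state $\xi$, the same randomised inputs, and a Borel projection $x=p(\xi)\in\mathbb X$. We require that $x_0$ has the law of $z_0$. We also require that, from every $(\xi,v)$, the law of the next projection is within $\eta$ of $\mathbb T(\cdot|p(\xi),v)$ in $\|\cdot\|_\omega$.

**Lemma 6.** *Suppose that $\alpha,a,q\in(0,1]$, $b\ge1$, a probability measure $\lambda$ and a Borel set $B$ satisfy the following, for all states and inputs.*

- *(L1) $\|\mathbb T(\cdot|x,v)-\mathbb T(\cdot|z,v)\|_\omega\le(1-\alpha)D(x,z)$.*
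- *(L2) $\mathbb T(\cdot|x,v)\ge a\lambda$ for $x\in B$.*
- *(L3) Some stochastic kernel $\hat{\mathbb T}\le b\lambda$ has $\|\mathbb T(\cdot|x,v)-\hat{\mathbb T}(\cdot|x,v)\|_\omega\le\frac{\alpha q}{4}\,\omega(x)$.*
- *(L4) Under every strategy of the follower, $\mathbb P(x_t\in G_i\cap B\mid[x_0],\dots,[x_{t-1}])\ge q$ for all $i$ and $t\ge1$.*

*If $\eta\le\alpha aq/(24b)$, then the follower has a strategy, and a coupling with the leader, under which $|[x_t]-[z_t]|\le1$ for all $t$ almost surely.*

*Proof.* Put $\Delta=aq/(4b)$. Then $\Delta\le q/4$ and $3\eta\le\alpha\Delta/2$. Adjoin to the leader independent uniform variables $U_t$, and include $U_t$ in $\mathcal F_{t+1}$.

We construct the strategy inductively, together with $\mathcal F_{t+1}$-measurable labels $J_t$ such that $|J_t-[z_t]|\le1$. The hypothesis at time $t\ge1$ has two parts:

- (I1) $J_{0:t-1}$ has the law of $([x_0],\dots,[x_{t-1}])$.
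- (I2) For each history $\mathbf j$ of positive probability, $\|\mu-\nu\|_\omega\le\Delta$. Here $\mu$ is the law of $z_t$ given $J_{0:t-1}=\mathbf j$, and $\nu$ is the law of $x_t$ given the cell history $\mathbf j$.

Set $J_0=[z_0]$, and let the follower draw its first input from the law of $v_0$ given $z_0=x_0$. Then the hypothesis holds at $t=1$, since the distance in (I2) is at most $2\eta\le\Delta$.

Now assume it at time $t$. Fix $\mathbf j$ and condition on it throughout. On the leader's side this event belongs to $\mathcal F_t$, so the defining properties of the leader remain available.

*Step 1: the input.* Take an auxiliary triple $(x,z,v)$ in which $x\sim\nu$, the pair $(z,v)$ has the law of $(z_t,v_t)$, and $(x,z)$ is a maximal coupling. Then
$$\mathbb E D(x,z)=\|\mu-\nu\|_\omega\le\Delta,\qquad\mathbb P(x\ne z)\le\Delta/2 .$$
The follower draws its input from the law of $v$ given $x=x_t$. Define the measures
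$$\mu_i=\mathbb E[\mathbf 1_{G_i}(z)\mathbb T(\cdot|z,v)],\qquad\nu_i=\mathbb E[\mathbf 1_{G_i}(x)\mathbb T(\cdot|x,v)],$$
and define $\hat\mu_i,\hat\nu_i$ in the same way from $\hat{\mathbb T}$. Put
$$\phi=\sum_i(\hat\mu_i-\hat\nu_i),\qquad r_i=(\mu_i-\nu_i)-(\hat\mu_i-\hat\nu_i).$$
These signed measures have total mass zero, and the event $x=z$ contributes nothing to them. So (L3) and (L1) give
$$\sum_i\|r_i\|_\omega\le\frac{\alpha q}{4}\Delta,\qquad\|\phi\|_\omega\le\Big(1-\alpha+\frac{\alpha q}{4}\Big)\Delta. \tag{4}$$

*Step 2: the label.* Define signed measures
$$F_i=\sum_{l\le i}\big(\hat\mu_l-\hat\nu_l-\nu(G_l)\phi\big),\qquad\text{so that } F_0=F_k=0 .$$
Since $0\le\hat{\mathbb T}\le b\lambda$ and $\mathbb P(x\ne z)\le\Delta/2$, every partial sum of the $\hat\mu_l-\hat\nu_l$, including $\phi$, lies between $\pm(b\Delta/2)\lambda$. Therefore $|F_i|\le(aq/4)\lambda$.

Let $\mu_i^B=\mathbb E[\mathbf 1_{G_i\cap B}(z)\mathbb T(\cdot|z,v)]$. By (L2), $\mu_i^B\ge a\mu(G_i\cap B)\lambda$. By (L4) and (I2), $\mu(G_i\cap B)\ge q/2$. Consequently
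$$\frac{dF_i^+}{d\mu_i^B},\ \frac{dF_{i-1}^-}{d\mu_i^B}\ \le\ \frac{q}{4\mu(G_i\cap B)}\ \le\ \frac12 . \tag{5}$$

If $z_t\in G_i\cap B$, evaluate these two derivatives at $\zeta_{t+1}$. Using $U_t$, set $J_t=i+1$ with the first probability and $J_t=i-1$ with the second. In all other cases set $J_t=[z_t]$. Adding the mass that enters label $j$ and subtracting the mass that leaves it gives
$$\mathbb P(J_t=j,\ \zeta_{t+1}\in\cdot\,)=\mu_j-F_j+F_{j-1}=\nu_j+\nu(G_j)\phi+r_j. \tag{6}$$
The total mass of (6) is $\nu(G_j)$. This proves (I1) at time $t+1$.

*Step 3: contraction.* Divide (6) by $\nu(G_j)\ge q$ and use (4). The law of $\zeta_{t+1}$ given $J_t=j$ differs from $\nu_j/\nu(G_j)$, in $\|\cdot\|_\omega$, by at most
$$\|\phi\|_\omega+\|r_j\|_\omega/q\le(1-\alpha/2)\Delta .$$
The law of $x_{t+1}$ given $[x_t]=j$ differs from $\nu_j/\nu(G_j)$ by at most $\eta$.

It remains to account for the leader's reset. Split the event $J_t=j$ according to the cell of $z_t$. By (5) and the independence of $U_t$, each of the two neighbouring cells contributes at most $\eta q/4$ to the following expectation. Thus
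$$\mathbb E\big[D(\zeta_{t+1},z_{t+1})\mathbf 1_{J_t=j}\big]\le\eta\big(\mu(G_j)+q/2\big)\le2\eta\,\nu(G_j).$$
Given $J_t=j$, the laws of $\zeta_{t+1}$ and $z_{t+1}$ are therefore within $2\eta$. The three errors sum to at most $(1-\alpha/2)\Delta+3\eta\le\Delta$. This proves (I2) at time $t+1$.

There are finitely many histories at each time, so the construction is measurable. By (I1), the infinite sequences $(J_t)$ and $([x_t])$ have the same law. Draw one sequence from this law, and then draw the leader and the follower from their conditional laws given that sequence. This is the required coupling. ∎

### B.2 Proof of Theorem 1

We define a *repaired product* with input $u_1$. It starts from $\mathbb W_\pi$, and has *failed* if the initial pair is unrelated. Until failure it moves by $\mathbb W$. If the new pair is unrelated, there are two possibilities:

- If the state of the other model has a partner, the reference state is overwritten by a selected partner.
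- Otherwise the product fails.

After failure the components move independently and without repairs, $\mathbf M_1$ with input $u_1$ and $\mathbf M_2$ with a fixed input.

The component of the other model always follows its own kernel. The reference component is overwritten with conditional probability at most $\delta$ per step. Before failure the pair is related. Under any strategy, there is no failure up to time $N$ with probability at least $(1-\delta_0)(1-\delta_1)^N$.

We apply Lemma 6 to the reference kernel and the given chain.

- If $\mathbf M_2$ is the reference, run the product under $\mathbf C_1$. Let $\mathcal F_t$ contain its history up to and including the choice of $u_1(t)$. The leader is the second component, before and after repair, with its input. The follower is $\mathbf M_2$.
- If $\mathbf M_1$ is the reference, the leader is $\mathbf M_1$ under $\mathbf C_1$, with no resets. The follower is the product, projected on its first component. By Appendix A, under the strategy of the lemma its second component is realised by some strategy $\mathbf C_2$.

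In both cases take
$$\omega\equiv1,\quad B=\mathbb X,\quad\alpha=a,\quad q=am/2,\quad\eta=2\delta .$$
The bound $\mathbb T\ge a\lambda$ gives (L1) and (L2). Since $\alpha q/4=a^2m/8$, the choice of $b$ gives (L3). The follower enters each cell with conditional probability at least $am-\delta\ge q$, which gives (L4). The required bound on $\eta$ is exactly (2).

The outputs of $z_t$ and $x_t$ in the lemma are thus always within $\rho$. Before failure, the two components of the product have outputs within $\epsilon$. The triangle inequality gives the stated coupling.

When the traces are within $\epsilon'=\epsilon+\rho$, we have $y_1\in A_{-\epsilon'}\Rightarrow y_2\in A\Rightarrow y_1\in A_{\epsilon'}$. This proves (1). For a total relation, almost surely no failure ever occurs, which covers $N=\infty$. ∎

### B.3 Proof of Theorem 2

**Lemma 7.** *Let $\lambda$ be a probability measure on the state space of a gMDP, and suppose the closure of $h(\mathbb X)$ is connected. If every closed $s$-ball centred in $h(\mathbb X)$ has $h_*\lambda$-mass at least $m>0$, then there is a chain of mass $m$ and mesh $16s$.*

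*Proof.* Choose a maximal set of centres in $h(\mathbb X)$ with pairwise distances greater than $2s$. Their $s$-balls are disjoint, so there are at most $1/m$ centres. Assign each state to a centre nearest to its output, breaking ties in a fixed order. Each cell contains the preimage of the $s$-ball about its centre, and its outputs are within $2s$ of that centre.

Join two centres if their distance is at most $4s$. The closed $2s$-balls cover a connected set containing the centres, so this graph is connected. By Sekanina's theorem [14], the vertices of a finite connected graph can be listed so that consecutive ones have graph distance at most three. In this order the mesh is at most $2s+12s+2s$. ∎

*(a)* Combine Lemma 7 with Theorem 1.

*(b)* Use the jump model at $x_*$. Let $A$ be the set of traces for which the lower asymptotic frequency of times with $\mathbf d(y(t),h_2(x_*))\le s$ is at least $\delta$. Almost surely the jump model visits $x_*$ with lower frequency at least $\delta$, so $\mathbb P_1(A_{-s})=1$. The hypothesis and the strong law for bounded martingale differences give $\mathbb P_2(A)=0$.

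*(c)* Suppose the three conditions hold. Cover $\mathbb Y_2$ by finitely many balls of radius $s/2$ centred in $\mathbb Y_2$. Each has positive mass, and every $s$-ball centred in $\mathbb Y_2$ contains one of them. Hence $\beta(s)>0$ for every $s>0$, and (a) gives $\mathcal E(\delta)\to0$.

Conversely, suppose $\mathcal E(\delta)\to0$. For all Borel $Q$ and $\kappa>0$,
$$\mathbb T_2(Q|x,u)\le b(\kappa)\lambda(Q)+\kappa.$$
If $\beta(s)=0$ for some $s>0$, then (b) would apply for every $\delta$, a contradiction. So $\beta(s)>0$ for all $s>0$. It follows that $h_{2*}\lambda$ has support $\mathbb Y_2$. It also follows that $\mathbb Y_2$ is totally bounded, and hence compact.

If $\mathbb Y_2$ were disconnected, it would split into non-empty compact sets $Z,Z'$ at distance $\ell>0$. Then
$$p_*:=\sup_{\mathbf C_2}\mathbb P_2(y(1)\in Z)\le1-a\lambda(h_2^{-1}Z')<1 .$$
Choose $x_*$ with output in $Z$. In the jump model the corresponding supremum is $(1-\delta)p_*+\delta>p_*$. The event $\{\mathbf d(y(1),Z)\le s\}$ then rules out lossless refinement at every precision $s<\ell$. This holds for all $\delta$, again a contradiction.

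*(d)* Apply (a) with $m=96b\delta/a^3$ and $s$ a large constant times $\delta^{1/d}$. For $s$ a small constant times $\delta^{1/d}$ we have $b\beta(s)<\delta$, so (b) applies. ∎

### B.4 Proof of Proposition 3

The grid model has the cell midpoints as states and outputs. It draws the next state from $\mathbb T_2$ and rounds it to a midpoint, and it rounds the initial state likewise. Relating each point to its midpoint gives a total relation with $\epsilon=1/(2n)$ and $\delta\le2/n$. The density lies in $[\frac12,\frac32]$, so Theorem 2(d) gives the first claim.

Now let $\mathbf M_1\preceq_\epsilon^0\mathbf M_2$ with $\epsilon\le1/40$. Suppose that $x<\bar x$ share a partner, and put $\Gamma=g(\bar x)-g(x)\in(0,1]$. Fix an abstract input and glue the two liftings along the next abstract state. This couples the successors $x',\bar x'$ so that they almost surely share a partner. For $w=\Gamma/8$,
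$$\mathbb P(x'\le\tfrac12-w)-\mathbb P(\bar x'<\tfrac12+w)\ge\Gamma/2-3w>0 .$$
So some points $x'\le\frac12-w$ and $\bar x'\ge\frac12+w$ share a partner. They are within $2\epsilon\le0.05$ of each other, so both lie in $[0.45,0.55]$, where $g$ has slope $8$. Thus $g(\bar x')-g(x')\ge2\Gamma$. Iterating contradicts $|g|\le\frac12$.

Each abstract state therefore has at most one partner. If $\mathbb X_1$ is countable, the related concrete states form a Lebesgue-null set. Since $\mathcal R$ is non-empty and $\mathbb T_2$ has a density, this contradicts $\delta=0$. ∎

### B.5 Proof of Corollary 4

Change coordinates so that the noise is standard, and let $|f|\le K$ in the Euclidean norm. Define $a\lambda$ as the measure with density $(2\pi)^{-n/2}e^{-(|x'|+K)^2/2}$, where $a$ is its total mass. Then
$$a\le\frac{d\mathbb T_2(\cdot|x,u)}{d\lambda}(x')\le e^{2K|x'|+2K^2}.$$
For small $\kappa$, the mass of $\mathbb T_2$ outside a ball of radius $O(\sqrt{\log(1/\kappa)})$ is at most $\kappa/2$. Redistributing it according to $\lambda$ shows non-degeneracy with $b(\kappa)=\exp O(\sqrt{\log(1/\kappa)})$.

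The measure $H_*\lambda$ has a density bounded below on $[-1,1]^d$, so $\beta(s)\ge cs^d$ for small $s$. With $m=cs^d$, the threshold in (2) is $s^{d+o(1)}$. Theorem 2(a) gives the upper bound.

The next value of $Hx$ has a uniformly bounded density. Hence $\mathbb T_2(Q(0,s)|x,u)=O(s^d)$ uniformly in $x,u$, and Theorem 2(b) gives the lower bound. ∎

### B.6 Proof of Theorem 5

The set $\mathbb Y_2$ is compact and connected. By continuity it is the support of the image under $h_2$ of a non-singular Gaussian measure. As in the proof of Theorem 2(c), Lemma 7 gives a chain of mesh $s$ whose cells have positive Lebesgue measure. Choose a ball $B$ that meets every cell in positive measure. For a non-empty bounded set $S$, put
$$\theta(S)=\inf\{\mathbb T_2(G_i\cap B|x,u):x\in S,\ u\in\mathbb U_2,\ i\le k\}>0 .$$

Let $V(x)=e^{|x|}$. The expectation of $V$ at the next state satisfies $\mathbb T_2V(x,u)=O(e^{L|x|})$. Hence there are a ball $B_1$ and $K_1\ge1$ with
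$$\mathbb T_2V\le\tfrac12\theta(B)V+K_1\mathbf 1_{B_1}. \tag{7}$$
We verify the hypotheses of Lemma 6, with follower $\mathbf M_2$ and the leader of Section B.2.

*(L4).* Fix a strategy and a sequence of cells $(j_t)$ with $\pi_2(G_{j_0})>0$. Let $\chi_t$ be the unnormalised law of $x_t$ on the event that the earlier cells are $j_0,\dots,j_{t-1}$. Put
$$w_t=\chi_t(V),\qquad l_t=\min_i\chi_t(G_i\cap B),\qquad n_t=\chi_t(G_{j_t}\cap B_1).$$
Then $l_{t+1}\ge\theta(B)l_t$ and $l_{t+1}\ge\theta(B_1)n_t$. By (7), $w_{t+1}\le\frac12\theta(B)w_t+K_1n_t$. Therefore
$$\frac{w_{t+1}}{l_{t+1}}\le\frac12\,\frac{w_t}{l_t}+\frac{K_1}{\theta(B_1)},\qquad t\ge1 .$$
The ratio $w_1/l_1$ is uniformly bounded because $\pi_2$ has bounded support. So $w_t/l_t\le1/q$ for some $q>0$ independent of time, cells and strategy. Since $\chi_t(\mathbb R^n)\le w_t$, (L4) follows.

*(L1).* The measures $\mathbb T_2(\cdot|x,v)$ with $V(x)\le8K_1$ share a component of some mass $\alpha_0\in(0,1]$. Put $c=\alpha_0/(2K_1)$ and $\omega=1+cV$. For $x\ne z$, let $\Sigma=V(x)+V(z)\ge2$, so that $D(x,z)=2+c\Sigma$. By (7),
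$$\|\mathbb T_2(\cdot|x,v)-\mathbb T_2(\cdot|z,v)\|_\omega\le\begin{cases}2-\alpha_0+c\Sigma/2,&\Sigma\le8K_1,\\ 2+3c\Sigma/4,&\Sigma>8K_1.\end{cases}$$
Thus (L1) holds with $\alpha=\min\{\alpha_0/2,\ c/(4+4c)\}$.

*(L2) and (L3).* Let $\lambda$ be uniform on a ball $B_2$ centred at the origin. Obtain $\hat{\mathbb T}$ by redistributing the mass outside $B_2$ according to $\lambda$. Since $\omega$ increases with $|x|$,
$$\|\mathbb T_2(\cdot|x,v)-\hat{\mathbb T}(\cdot|x,v)\|_\omega\le2\int_{\mathbb R^n\setminus B_2}\omega\,d\mathbb T_2(\cdot|x,v).$$
For $x$ outside a bounded set, this is at most $(\alpha q/4)\omega(x)$ whatever $B_2$ is, because $\mathbb T_2\omega/\omega\to0$ uniformly in the input. For the remaining $x$, the same bound holds once $B_2$ is large.

Fix such a $B_2$. The Gaussian transition densities are bounded above, and they are bounded below on $B_2$ for $x\in B$. This provides $b$ and $a$.

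All constants so far depend only on $\mathbf M_2$ and $s$. The relation is total, so $|z_t|\le R$ for all $t$ almost surely. A reset has conditional probability at most $\delta$, and $\mathbb T_2(\omega^2)=O(e^{2R})$ on $\{|x|\le R\}$. By the Cauchy–Schwarz inequality,
$$\mathbb E[D(\zeta_{t+1},z_{t+1})\mid\mathcal F_t]\le K_2\sqrt\delta\,e^R,$$
where $K_2$ also depends only on $\mathbf M_2$ and $s$. Take $\bar\delta=(\alpha aq/(24bK_2))^2$. Lemma 6 then applies, and the proof ends as in Section B.2. ∎
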